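\documentclass[12pt]{article}
\usepackage{amssymb,amsmath,amsthm}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\kl}{\operatorname{kl}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\title{On the power lost to unknown breaks when testing the independence of the trade/no trade sequence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study how closely a test of independence for a binary sequence can approach the oracle test that knows the time-varying probability. The level must hold over all probabilities that are piecewise Lipschitz, with a fixed Lipschitz constant and at most $K$ breaks, where $1\le K\le n^{\nu}$ and $\nu<1/2$. Power is measured against local first-order Markov alternatives with positive dependence, at a fixed probability that has $k\le K$ jumps and is bounded away from 0 and 1. We show that the smallest loss of power is an explicit constant times $\lfloor (K-k)/2\rfloor\log(\sqrt n/K)/\sqrt n$, up to $o(K\log n/\sqrt n)$. The lower bound holds for all tests, and a single randomized test attains it. We also show that one jump can drive the size of the existing kernel-based test to one.
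\end{abstract}

\noindent\textit{JEL Classification:} C12; C14; C22; C58.

\section{Introduction}

Changes in the marginal distribution of a time series are easily mistaken for serial dependence, see Mikosch and St\u{a}ric\u{a} (2004). A common remedy is to estimate the changing feature, and to show that the resulting procedure behaves as if this feature were known, as in Xu and Phillips (2008). Ra\"{\i}ssi (2022) applies this approach to the trade/no trade sequence $(a_t)$ of an illiquid stock, in which $a_t=1$ records a price change on day $t$. The probability $P(a_t=1)=g(t/n)$ is piecewise Lipschitz, so that it can reflect both market trends and events such as take-overs. A portmanteau statistic is built with $g$ known, and Proposition 2.5 of that paper states that a kernel estimator can replace $g$ at no asymptotic cost. A loss of power is nevertheless reported in the simulations.

In this paper, we determine how far such an equivalence can be pushed. Suppose that the test must keep its level whenever $g$ has at most $K$ breaks, and that the true $g$ has $k$ jumps. Under the conditions of Section \ref{frame}, the smallest loss of power against local positive Markov dependence is
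\begin{equation}\label{intro}
C\,\Big\lfloor\frac{K-k}{2}\Big\rfloor\,\frac{\log(\sqrt n/K)}{\sqrt n}+o\Big(\frac{K\log n}{\sqrt n}\Big),
\end{equation}
with an explicit $C>0$. Here $K$ may be fixed, or may grow like any power of $n$ below $1/2$. The leading cost thus comes from the breaks that are allowed but absent, and it is paid once per pair. Indeed, two spare breaks are enough to insert a short run of trades or of no trades, which adds to the serial correlation while remaining hidden among the runs that occur by chance. For fixed $K$ and constant $g$, the least favorable run consists of the rarer symbol. It is asymptotically half as long as the longest natural run of that symbol, whose length is given by Erd\H{o}s and R\'enyi (1970). Most of our work goes into showing that no other use of the breaks is more harmful.

The closest contributions deal with piecewise constant means. Tecuapetla-G\'omez and Munk (2017) estimate autocovariances from differences. Hao, Niu and Xiao (2021) give minimax bounds among equivariant unbiased quadratic variance estimators, and Liu, Hao, Niu, Xiao and Ding (2025) build a portmanteau test that is immune to frequent shifts. The last two papers require a minimal segment length and stationary additive noise, and we borrow their device of placing the data on a circle. The second-order comparison of procedures goes back to Hodges and Lehmann (1970). In regular parametric problems, efficient tests typically have the same power up to $o(n^{-1/2})$, see Bickel, Chibisov and van Zwet (1981). For estimation with a smooth nuisance function, second-order bounds are given by Hall and Marron (1990) and Golubev and H\"ardle (2000). We are not aware of an earlier second-order power bound for serial dependence tests under unknown breaks.

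Several of our tools are standard. Power bounds are classically obtained from mixtures of null distributions, see Elliott, M\"uller and Watson (2015). Geometric grids of windows and averaged likelihood ratios come from signal detection, see Chan and Walther (2013). It is also known that a short segment is harder to detect than a single break, see Verzelen, Fromont, Lerasle and Reynaud-Bouret (2023).

Section \ref{frame} gives the framework, the lower bound and a test attaining it. It also contains a counterexample to Proposition 2.5 of Ra\"{\i}ssi (2022), which shows that the kernel test cannot serve for the upper bound. Section \ref{num} translates the bound into a number of observations, and Section \ref{concl} concludes. The proofs follow the references.

\section{The theoretical framework and the power bounds}\label{frame}

We observe $a_1,\dots,a_n\in\{0,1\}$, with $p_t=P(a_t=1)=g(t/n)$. Write $v(p)=p(1-p)$, $v_t=v(p_t)$ and $z_t=a_t-p_t$. The law under which the $a_t$ are independent is denoted by $P_g$. The null hypothesis is that the data follow $P_g$ for some $g$ in the following class.

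\begin{assumption}[Null class]\label{class}
$\mathcal G_K$ is the set of functions $g:(0,1]\to(0,1)$ that are $L$-Lipschitz on each cell of some partition of $(0,1]$ into at most $K+1$ intervals. The constant $L$ is fixed, and $K=K_n$ satisfies $1\le K\le n^\nu$ for large $n$, with a fixed $\nu<1/2$.
\end{assumption}

This is the piecewise Lipschitz condition of Ra\"{\i}ssi (2022), with its two parameters made explicit and with constant functions allowed. A test $\psi_n$ is a possibly randomized rejection rule, and its size is $\alpha_n=\sup_{g\in\mathcal G_K}E_g\psi_n$. Power is evaluated at functions of the following kind.

\begin{assumption}[True probability]\label{regular}
The function $g$ does not depend on $n$ and is bounded away from 0 and 1. It is $L$-Lipschitz on each cell of a partition of $(0,1]$ into $k+1$ intervals of positive length, with $k\le K$. Its left and right limits differ at each of the $k$ interior endpoints.
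\end{assumption}

For $0\le\theta<1$, let $P_{g,\theta}$ have density
$$\Lambda=\prod_{t=2}^n(1+\theta z_{t-1}z_t)$$
with respect to $P_g$. This is the Markov chain with $P(a_t=1\mid a_{t-1})=p_t+\theta v_tz_{t-1}$. Its marginal probabilities are still the $p_t$, and its lag-one covariances are $\theta v_{t-1}v_t$. We consider the local alternatives $\theta=\tau/\sqrt n$, with $\tau>0$ fixed.

\subsection{The known probability case}

Fix $\alpha\in(0,1)$. Let $\phi$ and $\Phi$ be the standard normal density and distribution function, and put
$$\bar\Phi=1-\Phi,\qquad \zeta=\Phi^{-1}(1-\alpha),\qquad \sigma^2=\int_0^1v(g(u))^2\,du.$$
Our benchmark is the power $\beta_n^*$ of the level $\alpha$ Neyman--Pearson test of $P_g$ against $P_{g,\theta}$. Under Assumption \ref{regular},
\begin{equation}\label{oracle}
\beta_n^*=\bar\Phi(\zeta-\tau\sigma)+O(n^{-1/2}).
\end{equation}
The score at $\theta=0$ is $\sum_t z_{t-1}z_t$. Up to normalization, this is the lag-one statistic used by Ra\"{\i}ssi (2022) when $g$ is known.

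\subsection{The unknown probability case}

The feasible test of Ra\"{\i}ssi (2022) replaces $p_t$ by $\hat p_t=\sum_{i\ne t}w_{ti}a_i$. The weights sum to one and are proportional to $\mathcal K((t-i)/(nb))$, where $\mathcal K$ is a kernel and the bandwidth satisfies $nb^4+1/(nb^2)\to0$. The test compares a statistic $\check{\mathcal S}_m$ with a $\chi^2_m$ quantile, for fixed $m$. By its definition,
$$\check{\mathcal S}_m\ge n\check\gamma^2,\qquad\text{where}\quad \check\gamma=\frac1{n-1}\sum_{t=2}^n(a_t-\hat p_t)(a_{t-1}-\hat p_{t-1}).$$

\begin{proposition}\label{counter}
Let $g=1/3$ on $(0,1/2]$ and $g=2/3$ on $(1/2,1]$. Let $\mathcal K$ be a continuous symmetric density with compact support, and let $nb^4+1/(nb^2)\to0$. Then $\sqrt n\,\check\gamma\to\infty$ in $P_g$-probability. Hence the kernel test rejects the true null hypothesis with probability tending to one.
\end{proposition}

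The proof of the equivalence in Ra\"{\i}ssi (2022) begins by reducing to a continuous $g$, and this is the step that fails. The next result limits what any replacement for the kernel test can achieve. Define
$$\kappa(p)=\frac{\max(p,1-p)^2}{-\log\min(p,1-p)},\qquad \kappa_g=\sup_{0<u\le1}\kappa(g(u)),\qquad J=\Big\lfloor\frac{K-k}2\Big\rfloor,$$
and
$$\Delta_n=J\,\kappa_g\,\frac{\phi(\zeta-\tau\sigma)}{\sigma}\,\frac{\log(\sqrt n/K)}{\sqrt n},\qquad c_*=\frac{\phi(\zeta-\tau\sigma)}{\phi(\zeta)}.$$

\begin{proposition}[Lower bound]\label{lower}
Suppose that Assumptions \ref{class} and \ref{regular} hold, and let $\theta=\tau/\sqrt n$. Every sequence of tests $\psi_n$, with sizes $\alpha_n$, satisfies
$$\big(\beta_n^*-E_{g,\theta}\psi_n\big)+c_*(\alpha_n-\alpha)\ \ge\ \Delta_n-o\Big(\frac{K\log n}{\sqrt n}\Big).$$
\end{proposition}

Up to the remainder, a level $\alpha$ test therefore loses at least $\Delta_n$, and a test that matches the oracle power exceeds its level by at least $\Delta_n/c_*$. The remainder is $o(\Delta_n)$ as soon as $K-k\ge2$.

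\subsection{A test attaining the bound}\label{test}

We cut the sample into blocks, compute a serial covariance in each block, and subtract a penalty for unusual stretches of data. The penalty has a small variance when the probability is smooth. Its mean is large when breaks create more covariance than the lower bound accounts for.

Fix $\eps\in(0,1/10)$, and put $\delta=\eps/30$ and $h=\lfloor\sqrt n/K\rfloor$. Draw $U$ uniformly from $\{0,\dots,h\}$. The \emph{blocks} are the sets $U+i(h+1)+\{1,\dots,h\}$, $i\ge0$, that are contained in $\{1,\dots,n\}$. Successive blocks are thus separated by one unused date.

Place the data $x=(x_1,\dots,x_h)$ of a block on a circle, with $x_0=x_h$, and let $\bar x$ be their mean. Let $E^*$ denote the average over all permutations of $x$. Set
$$D=D(x)=\sum_{t=1}^hx_{t-1}x_t-\frac1{h-1}\sum_{s\ne t}x_sx_t.$$
A \emph{window} is an arc whose length is at most $h/8$ and is of the form $\lceil(1+\eps)^i\rceil$, $i\ge0$. For a window $I$ with mean $\bar x_I$, put
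$$Y(I)=|I|\kl(\bar x_I,\bar x),\qquad \kl(r,p)=r\log\frac rp+(1-r)\log\frac{1-r}{1-p}.$$
A \emph{patch} $W$ is either one window or two adjacent disjoint windows, and $Y(W)$ is the sum of $Y$ over its windows. Define
$$w(W)=\min\big(h,\,h^{-1/2}e^{Y(W)/2}\big)\one\{Y(W)\ge\log h\},$$
$$F_1=\max\sum_iw(W_i),\qquad F_2=\frac1h\sum_I\min\big(h,e^{Y(I)/2}\big).$$
The maximum is over all families of disjoint patches, and the last sum is over all windows. The penalty, and its permutation regression on $(1,D)$, are
$$F=h^{-\delta}\min(h,F_1+F_2),\qquad \widehat F=E^*F+D\,\frac{E^*(FD)}{E^*(D^2)}.$$
If $\bar x\notin[\eps,1-\eps]$, we set instead $Y=F=\widehat F=0$. Let $\widetilde D$ be $D+\widehat F$ clipped to $[-h^{2/3},h^{2/3}]$. The block is \emph{flagged} if $Y(I)>\log^2h$ for some window $I$. Its contribution is
$$T=(\widetilde D-F)\one\{\text{the block is not flagged}\}.$$

We now index the blocks by $B$. Let $\hat k$ be the number of flagged blocks, and let $\hat\kappa$ be the largest $\kappa(\bar x_B)$ among the other blocks (zero if there are none). Put
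$$\hat J=\max\big(0,\lfloor(K-\hat k)/2\rfloor\big),\qquad \hat s^2=h\sum_Bv(\bar x_B)^2.$$
Draw an independent $Z\sim\mathcal N(0,1)$. The test $\psi_{n,\eps}$ rejects if all the $\bar x_B$ lie in $[3\eps,1-3\eps]$ and
\begin{equation}\label{reject}
\sum_BT_B+\sqrt h\,Z>\zeta\hat s+(\hat J\hat\kappa+5\eps K)\log h.
\end{equation}

\begin{proposition}[Upper bound]\label{upper}
Suppose that Assumption \ref{class} holds.
\begin{itemize}
\item[(a)] For fixed $\eps$, the size of $\psi_{n,\eps}$ is at most $\alpha$ for all large $n$.
\item[(b)] If $g$ satisfies Assumption \ref{regular} and $4\eps\le g\le1-4\eps$, and if $\theta=\tau/\sqrt n$, then for all large $n$
$$\beta_n^*-E_{g,\theta}\psi_{n,\eps}\le\Delta_n+\frac{2\eps K\log n}{\sigma\sqrt n}.$$
\item[(c)] There is a sequence $\eps_n\to0$, not depending on $g$ or $\tau$, such that $\psi_{n,\eps_n}$ has size at most $\alpha$ for all large $n$ and
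$$\beta_n^*-E_{g,\theta}\psi_{n,\eps_n}=\Delta_n+o\Big(\frac{K\log n}{\sqrt n}\Big)$$
for every $\tau>0$ and every $g$ satisfying Assumption \ref{regular}.
\end{itemize}
\end{proposition}

Propositions \ref{lower} and \ref{upper} together give (\ref{intro}). Since $\Delta_n\to0$, the test also recovers the first-order oracle power in the presence of jumps.

\section{Numerical illustration}\label{num}

Take $g\equiv p$ and $K\ge2$, and let $\rho=\theta v(p)$ be the lag-one autocorrelation. An oracle that discards $d=o(n)$ observations has power $\bar\Phi(\zeta-\rho\sqrt{n-d})+O(n^{-1/2})$. Equating its loss with $\Delta_n$ gives the deficiency in the sense of Hodges and Lehmann (1970):
$$d\sim\Big\lfloor\frac K2\Big\rfloor\frac{\kappa(p)}{p(1-p)}\,\frac{\log(n/K^2)}{\rho}.$$
For $p=1/2$ and $K=2$, this is asymptotically $\log_2(n)/\rho$ observations, which is of order $\sqrt n\log n$.

Ra\"{\i}ssi (2022) describes two stocks as apparently stationary: Lipigas, with $n=896$ and mean $0.57$, and CLC, with $n=1958$ and mean $0.49$. For $K=2$ and an oracle power of one half, these values give $\Delta_n\approx0.057$ and $\Delta_n\approx0.041$. These figures are the leading term only, and the remainder need not be small at such sample sizes.

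\section{Conclusion}\label{concl}

Allowing for breaks in the trade probability has a cost that first-order theory does not show. Against local positive Markov dependence, we have obtained its exact leading term whenever at least two of the allowed breaks are absent. When $K-k\le1$, we have shown that the loss can be made $o(\log n/\sqrt n)$, but we have not found its exact order. The level is uniform over $\mathcal G_K$, whereas the power statements concern a fixed $g$. The test of Section \ref{test} serves to show that the bound is sharp, and we make no claim about its behavior in moderate samples.

\section*{References}
\begin{description}
\item[]{\sc Bickel, P.J., Chibisov, D.M., and van Zwet, W.R.} (1981) On efficiency of first and second order. \textit{International Statistical Review} 49, 169--175.
\item[]{\sc Boucheron, S., Lugosi, G., and Massart, P.} (2013) \textit{Concentration Inequalities}. Oxford University Press.
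\item[]{\sc Chan, H.P., and Walther, G.} (2013) Detection with the scan and the average likelihood ratio. \textit{Statistica Sinica} 23, 409--428.
\item[]{\sc Chen, L.H.Y., and Shao, Q.-M.} (2004) Normal approximation under local dependence. \textit{Annals of Probability} 32, 1985--2028.
\item[]{\sc Elliott, G., M\"uller, U.K., and Watson, M.W.} (2015) Nearly optimal tests when a nuisance parameter is present under the null hypothesis. \textit{Econometrica} 83, 771--811.
\item[]{\sc Erd\H{o}s, P., and R\'enyi, A.} (1970) On a new law of large numbers. \textit{Journal d'Analyse Math\'ematique} 23, 103--111.
\item[]{\sc Golubev, G., and H\"ardle, W.} (2000) Second order minimax estimation in partial linear models. \textit{Mathematical Methods of Statistics} 9, 160--175.
\item[]{\sc Hall, P., and Marron, J.S.} (1990) On variance estimation in nonparametric regression. \textit{Biometrika} 77, 415--419.
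\item[]{\sc Hao, N., Niu, Y.S., and Xiao, H.} (2021) Equivariant variance estimation for multiple change-point model. arXiv:2108.09431.
\item[]{\sc Hodges, J.L., and Lehmann, E.L.} (1970) Deficiency. \textit{Annals of Mathematical Statistics} 41, 783--801.
\item[]{\sc Liu, Z., Hao, N., Niu, Y.S., Xiao, H., and Ding, H.} (2025) Autocorrelation test under frequent mean shifts. arXiv:2510.21047.
\item[]{\sc Mikosch, T., and St\u{a}ric\u{a}, C.} (2004) Nonstationarities in financial time series, the long-range dependence, and the IGARCH effects. \textit{Review of Economics and Statistics} 86, 378--390.
\item[]{\sc Ra\"{\i}ssi, H.} (2022) On the dependence structure of the trade/no trade sequence of illiquid assets. arXiv:2203.08223.
\item[]{\sc Stevens, W.L.} (1939) Distribution of groups in a sequence of alternatives. \textit{Annals of Eugenics} 9, 10--17.
\item[]{\sc Tecuapetla-G\'omez, I., and Munk, A.} (2017) Autocovariance estimation in regression with a discontinuous signal and $m$-dependent errors: a difference-based approach. \textit{Scandinavian Journal of Statistics} 44, 346--368.
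\item[]{\sc Verzelen, N., Fromont, M., Lerasle, M., and Reynaud-Bouret, P.} (2023) Optimal change-point detection and localization. \textit{Annals of Statistics} 51, 1586--1610.
\item[]{\sc Xu, K.L., and Phillips, P.C.B.} (2008) Adaptive estimation of autoregressive models with time-varying variances. \textit{Journal of Econometrics} 142, 265--280.
\end{description}

\section*{Proofs}

Throughout, $n$ is large and $h=\lfloor\sqrt n/K\rfloor$. Thus $\log h\asymp\log n$ and $K/\sqrt n\le1/h\le2K/\sqrt n$, and the remainders in the propositions are $o(\log h/h)$. The positive constants $c,C$, and those in the $O(\cdot)$ terms, may depend on $\alpha,\tau,L,\nu,\eps$. They depend on $g$ only where a fixed $g$ satisfying Assumption \ref{regular} is considered.

An event holds \emph{with overwhelming probability} (w.o.p.) if its complement has probability $O(n^{-r})$ for every $r$. Successive conditioning gives $E_g\Lambda^2\le(1+\theta^2)^n\le e^{\tau^2}$. By the Cauchy--Schwarz inequality, an event that holds w.o.p.\ under $P_g$ therefore also does so under $P_{g,\theta}$.

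We use the Hoeffding, Bernstein, bounded differences and Efron--Stein inequalities, see Boucheron, Lugosi and Massart (2013). We also use the following case of Theorem 2.6 of Chen and Shao (2004).

\medskip\noindent(BE) \emph{If the $X_i$ are centered and 1-dependent, with $\Var\sum X_i=1$, then $\sup_x|P(\sum X_i\le x)-\Phi(x)|\le C\sum E|X_i|^3$ for an absolute constant $C$.}

\begin{proof}[Proof of (\ref{oracle})]
Put $\mu=\tau\sigma$. Under $P_g$, $\log\Lambda$ is a sum of 1-dependent terms bounded by $2\theta$. A Taylor expansion shows that its mean is $-\mu^2/2+O(n^{-1/2})$ and its variance is $\mu^2+O(n^{-1/2})$. By (BE), its distribution function is within $O(n^{-1/2})$ of that of $\mathcal N(-\mu^2/2,\mu^2)$. The Neyman--Pearson lemma gives
$$1-\beta_n^*=\max_{0\le y\le1/\alpha}\{E_g\min(\Lambda,y)-y\alpha\},$$
and $E_g\min(\Lambda,y)=\int_0^yP_g(\Lambda>x)\,dx$. For the normal limit, the maximum is $\Phi(\zeta-\mu)$, attained at $y=e^{\zeta\mu-\mu^2/2}=c_*$. This proves (\ref{oracle}), and also
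\begin{equation}\label{dual}
1-\beta_n^*=E_g\min(\Lambda,c_*)-c_*\alpha+O(n^{-1/2}).\qedhere
\end{equation}
\end{proof}

\begin{proof}[Proof of Proposition \ref{counter}]
Write $a_t-\hat p_t=z_t+d_t-u_t$, where $d_t=p_t-\sum_iw_{ti}p_i$ and $u_t=\sum_iw_{ti}z_i$. The bias $d_t$ has a constant sign on each side of the break. It vanishes for $|t-n/2|>Cnb$, and $|d_t|\ge1/12$ for $|t-n/2|\le cnb$. Hence $\sum d_{t-1}d_t$ and $\sum d_t^2$ are both positive and of exact order $nb$.

The weights are $O(1/(nb))$, so that $\sum u_t^2=O_p(1/b)$. It follows that $\sum z_{t-1}z_t$, $\sum z_td_{t\pm1}$ and $\sum d_tu_{t\pm1}$ are $O_p(\sqrt n)$. The sums $\sum z_tu_{t\pm1}$ are quadratic forms in the $z_t$, with mean and variance $O(1/b)$. Since $1/b=o(\sqrt n)$, we obtain $(n-1)\check\gamma\ge cnb-O_p(\sqrt n)$. The result follows from $\sqrt n\,b\to\infty$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{lower}]
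Let $Q$ be a law with $dQ/dP_g=1+\eta$ and $E_Q\psi_n\le\alpha_n$. Then
$$1-E_{g,\theta}\psi_n+c_*\alpha_n\ge E_g\min(\Lambda,c_*+c_*\eta).$$
Pointwise, the minimum is at least
$$\min(\Lambda,c_*)+c_*\eta\one\{\Lambda>c_*\}-c_*|\eta|\one\{|\Lambda-c_*|\le c_*|\eta|\}.$$
Put $\mathcal R=E_g[|\eta|\one\{|\Lambda-c_*|\le c_*|\eta|\}]$. With (\ref{dual}), we get
\begin{equation}\label{master}
\beta_n^*-E_{g,\theta}\psi_n+c_*(\alpha_n-\alpha)\ge c_*\{Q(\Lambda>c_*)-\alpha-\mathcal R\}-O(n^{-1/2}).
\end{equation}
If $J=0$, it suffices to take $Q=P_g$. Assume now that $J\ge1$, and fix $0<\eps<\min(\kappa_g,1)$.

\emph{The mixture.} The problem is unchanged if the symbols 0 and 1 are exchanged. We may thus find $\pi\in(0,1)$, and an interval of positive length without jumps, on which
$$g\ge\pi,\qquad (1-g)^2\ge(\kappa_g-\eps)\log(1/\pi).$$
Let $\ell=\lfloor(1-\eps)\log h/\log(1/\pi)\rfloor$. Among the corresponding dates, choose disjoint and non-adjacent slots of $\ell$ consecutive dates, arranged in $J$ groups of at least $cn/(J\ell)$ slots. Let $R_j$ be the number of slots of group $j$ that contain only ones. As $\pi^\ell\ge h^{\eps-1}$ and $Jh\le\sqrt n$, we have $E_gR_j\ge\sqrt n\,h^{\eps/2}$. Define $Q$ by
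$$1+\eta=\prod_{j=1}^J(1+\eta_j),\qquad 1+\eta_j=R_j/E_gR_j.$$
Expanding the product shows that $Q$ is a mixture of product laws. Each of them is obtained by choosing one slot per group and replacing $p_t$ by 1 on the chosen slots. Using a constant just below 1 instead gives a function with at most $k+2J\le K$ breaks. By continuity, $E_Q\psi_n\le\alpha_n$.

\emph{The remainder.} Under $P_g$, $\sum_j\eta_j$ is a sum of independent centered terms bounded by $n^{-1/2}h^{-\eps/2}$, with total variance at most $h^{-1-\eps/2}$. Bernstein's inequality shows that, w.o.p., $|\sum_j\eta_j|\le h^{-1/2}$ and $\max_j|\eta_j|\le n^{-1/4}$. On this event $\sum_j\eta_j^2\le1/h$, so that $|\eta|\le2h^{-1/2}$. The complementary event contributes negligibly, since $E_g(1+\eta)^2=\prod_j(1+\Var\eta_j)\le e$. The normal approximation of $\log\Lambda$ then gives
$$\mathcal R\le2h^{-1/2}P_g\big(|\Lambda-c_*|\le2c_*h^{-1/2}\big)+O(1/n)=O(1/h).$$

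\emph{The shift.} Under each component of $Q$, $\log\Lambda$ is still a sum of 1-dependent terms bounded by $2\theta$. Only $J(\ell+1)$ of them are affected, so the variance is $\mu^2+O(n^{-1/2})$. The $J(\ell-1)$ terms inside the chosen slots equal $\theta(1-p_{t-1})(1-p_t)+O(\theta^2)$. The mean is therefore at least
$$-\mu^2/2+\theta J(1-\eps)(\kappa_g-\eps)\log h-O(1/h).$$
By (BE) and a Taylor expansion of $\bar\Phi$,
$$Q(\Lambda>c_*)\ge\alpha+\phi(\zeta)\frac{J(1-\eps)(\kappa_g-\eps)\log h}{\sigma\sqrt n}-O(1/h).$$
Insert this in (\ref{master}). The result follows, since $\eps$ is arbitrary.
\end{proof}

The proof of Proposition \ref{upper} rests on five lemmas. Taylor's formula gives
\begin{equation}\label{taylor}
\kl(r,p)=(r-p)^2\int_0^1\frac{(1-u)\,du}{v(p+u(r-p))}.
\end{equation}
By the concavity of $v$, the integrand is at most $1/v(p)$. Hence the integral is continuous on $[0,1]\times(0,1)$, and lies between $2$ and $1/v(p)$. Taking $r\in\{0,1\}$ shows that $\kappa\le1/2$. The first lemma is the reason why runs of a single symbol are least favorable.

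\begin{lemma}\label{klem}
For all $p,q\in(0,1)$ there is $r\in(0,1)$, with $q$ between $p$ and $r$, such that
$$\kl(r,q)\le\frac{(q-p)^2}{\kappa(p)}\le\kl(r,p)-2\kl(r,q).$$
\end{lemma}

\begin{proof}
If $q=p$, take $r=p$. Otherwise, assume by symmetry that $p\le1/2$. Put
$$A=\frac1{\kappa(p)}=\frac{\log(1/p)}{(1-p)^2},\qquad y=A(q-p)^2,\qquad \Gamma(r)=\kl(r,p)-2\kl(r,q).$$
Define $r_*$ by $\logit r_*=2\logit q-\logit p$. A direct computation gives
$$\Gamma(r_*)=\log\Big(1+\frac{(q-p)^2}{v(p)}\Big)\ge y.$$
The inequality holds because the logarithm is concave in $(q-p)^2\in[0,(1-p)^2]$, with equality at both endpoints. If $\kl(r_*,q)\le y$, take $r=r_*$.

Otherwise, choose $r$ between $q$ and $r_*$ with $\kl(r,q)=y$. Then
\begin{align*}
\Gamma(r)&=\kl(q,p)+(r-q)(\logit q-\logit p)-\kl(r,q)\\
&\ge\kl(q,p)+(r-q)(\logit r-\logit q)-\kl(r,q)=\kl(q,p)+\kl(q,r).
\end{align*}
If $q<p$ or $q\ge1/2$, then $v$ decreases on the way from $q$ to $r$. In that case (\ref{taylor}) gives $\kl(q,r)\ge\kl(r,q)=y$, as required.

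It remains to treat $p<q<1/2$. By (\ref{taylor}), we have $\kl(q,r)\ge2(r-q)^2\ge2v(q)y$ and $\kl(q,p)\ge y/(2Av(q))$. Hence $\Gamma(r)\ge2y/\sqrt A$, which suffices if $A\le4$. Now $A=\sum_{i\ge1}(1-p)^{i-2}/i$ is convex in $p$, and is below 4 at $p=1/32$ and at $p=1/2$. This settles $p\ge1/32$. For $p<1/32$, we use that $\kl(q,p)/(q-p)^2$ decreases in $q\in(p,1/2]$, again by (\ref{taylor}). This gives
$$\frac{\kl(q,p)}{(q-p)^2}\ge4\kl(1/2,p)\ge2\log\frac1{4p}\ge\frac65\log\frac1p\ge A,$$
so that $\Gamma(r)\ge\kl(q,p)\ge y$.
\end{proof}

We record some facts about a block. The quadratic form $D$ is unchanged when a constant is added to all the $x_t$, and flipping one $x_t$ changes it by at most 2. If the block has $N_1\ge1$ ones and $N_0\ge1$ zeros, then $D$ equals $N_0N_1/(h-1)$ minus the number of circular runs of ones. The moments of this number (Stevens, 1939) give
\begin{equation}\label{runs}
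E^*D=0,\qquad E^*D^2=\frac{N_0(N_0-1)N_1(N_1-1)}{(h-1)^2(h-2)}.
\end{equation}
There are $O(\log h)$ window lengths, and for each integer $1\le m\le h/8$ one of them lies in $[m/(1+\eps),m]$. All the block statistics are invariant under rotation.

Within a block, we number the dates from 1 to $h$. Let $p$ be the average of the $p_t$, let $p_I$ be their average over an arc $I$, and put $d_t=p_t-p$. By Hoeffding's inequality, the following event holds w.o.p.:
$$\Omega=\big\{\sqrt{|I|}\,|\bar x_I-p_I|\le\log^{2/3}h\ \text{for all arcs $I$, including the whole block}\big\}.$$

\begin{lemma}\label{pen}
For every $x$, we have $E^*F^2\le1$ and $|\widehat F|\le1+C|D|/\sqrt h$.
\end{lemma}

\begin{proof}
We may assume that $\bar x\in[\eps,1-\eps]$. The permutation law is the iid Bernoulli$(\bar x)$ law conditioned on the sum being $h\bar x$. On any $m\le h/2$ coordinates, its density with respect to the iid law is at most
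$$\max_iP\{\mathrm{Bin}(h-m,\bar x)=i\}\big/P\{\mathrm{Bin}(h,\bar x)=h\bar x\}\le C,$$
by Stirling's formula. Two patches cover at most $h/2$ coordinates. Up to a constant factor, we may thus compute each expectation below under the iid law, with $\bar x$ held fixed.

Under this law, the Chernoff bound gives $P(Y(I)>y)\le2e^{-y}$, whence $E\min(h^3,e^{Y(I)})\le7\log h$. Disjoint windows are independent, so that $Ew(W)^2\le49h^{-1}\log^2h$. There are $O(h\log^2h)$ patches, and $w\le w^2$. Since
$$F_1^2\le\sum_Ww(W)^2+\sum_{W,W'\ \mathrm{disjoint}}w(W)w(W'),$$
we get $E^*F_1^2=O(\log^8h)$. Minkowski's inequality gives $E^*F_2^2=O(\log^3h)$. Hence $E^*F^2=O(h^{-2\delta}\log^8h)\le1$. The second claim follows from the Cauchy--Schwarz inequality, because $E^*D^2\ge ch$ by (\ref{runs}).
\end{proof}

For $g\in\mathcal G_K$, fix a partition as in Assumption \ref{class}. A block is \emph{clean} if it lies in one cell, and \emph{broken} otherwise.

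\begin{lemma}\label{clean}
Consider a clean block with $p\in[2\eps,1-2\eps]$, and let $0\le\theta\le\tau/\sqrt n$. Under $P_{g,\theta}$, the block is w.o.p.\ not flagged, and
$$ET=\theta hv(p)^2+O(n^{-1/2}),\qquad ET^2=hv(p)^2+O(1),$$
$$ET^3=O(h),\qquad ET^4=O(h^2),\qquad |Ee^{iuT/\sqrt h}|\le e^{-cu^2}+C(1+|u|)h^{-1/4}.$$
\end{lemma}

\begin{proof}
Let $\bar E$ and $\|\cdot\|_r$ refer to the iid Bernoulli$(p)$ law. Put $y_t=x_t-p$, $S=\sum_{t=2}^hy_{t-1}y_t$ and $\xi=\sum_td_ty_t/v(p)$. With respect to this law, the block has density
$$\lambda=\prod_{t=1}^h\Big(1+\frac{d_ty_t}{v(p)}\Big)\prod_{t=2}^h(1+\theta z_{t-1}z_t).$$
As $|d_t|\le Lh/n$ and $h\le\sqrt n$, we have $\log\lambda=\xi+\theta S+O(n^{-1/2})$ uniformly. The variable $\xi+\theta S$ is bounded and has fourth norm $O(n^{-1/4})$. Consequently,
\begin{equation}\label{dens}
\lambda\le C,\qquad \|\lambda-1\|_4=O(n^{-1/4}),\qquad \|\lambda-1-\xi-\theta S\|_2=O(n^{-1/2}).
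\end{equation}
Since $\sum_td_t=0$, every rotation invariant statistic is orthogonal to $\xi$.

Expanding $D=D(y)$ in the orthogonal products $y_sy_t$ gives $\bar ED^2=hv(p)^2+O(1)$ and $\|D-S\|_2=O(1)$. The residual $F^\circ=F-\widehat F$ is orthogonal to 1 and $D$. By Lemma \ref{pen}, it satisfies $\|F^\circ\|_2\le1$ and $|F^\circ|\le Ch$. On $\Omega$, all the $Y(I)$ are $O(\log^{4/3}h)$, so the block is not flagged. The bounded differences inequality gives $|D|\le h^{3/5}$ w.o.p. Thus $T=D-F^\circ$ w.o.p., under both laws.

From (\ref{dens}) and these orthogonality relations,
$$EF^\circ=\theta\bar E[F^\circ(S-D)]+O(n^{-1/2})=O(n^{-1/2}).$$
Next, $ED=D(d)+ED(z)$, with $|D(d)|\le2\sum d_t^2=O(n^{-1/2})$. We have $Ez_{t-1}z_t=\theta v_{t-1}v_t$ and $|Ez_sz_t|\le\theta^{|s-t|}$, so that $ED(z)=\theta hv(p)^2+O(\theta)$. This gives the expansion of $ET$.

Put $R=T-S$, so that $|R|\le Ch$ and $\bar ER^2=O(1)$. Then $\bar E|R|^3=O(h)$ and $\bar ER^4=O(h^2)$. As a sum of bounded centered 1-dependent terms, $S$ satisfies $\bar ES^3=O(h)$ and $\bar ES^4=O(h^2)$. Hence $\bar E(S^2|R|)=O(h)$. Also $\bar E(|S|R^2)=O(h)$, because $2|S|R^2\le S^2|R|+|R|^3$. It follows that
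$$\bar ET^3=O(h),\qquad \bar E(T^2S)=O(h),\qquad \bar ET^4=O(h^2).$$
By orthogonality, $\bar ET^2=hv(p)^2+O(1)$. Using (\ref{dens}) again, we obtain
\begin{align*}
ET^2&=\bar ET^2+\theta\bar E(T^2S)+O(\|T\|_4^2\,n^{-1/2})=hv(p)^2+O(1),\\
ET^3&=\bar ET^3+O(\|T\|_4^3\,n^{-1/4})=O(h),
\end{align*}
and $ET^4\le C\bar ET^4$.

Finally, $Ee^{iuT/\sqrt h}$ differs from $\bar Ee^{iuS/\sqrt h}$ by $O((1+|u|)h^{-1/2})$. By (BE) and Chebyshev's inequality, the distribution function of $S/\sqrt h$ differs at each point $y$ from the normal one with the same variance by at most $C\min(h^{-1/2},y^{-2})$. This bound has integral $O(h^{-1/4})$, which yields the last claim.
\end{proof}

\begin{lemma}\label{normal}
Fix $U$, and suppose that all the blocks have $p\in[2\eps,1-2\eps]$. Let $0\le\theta\le\tau/\sqrt n$, and put
$$s_n^2=\sum_{t=1}^nv_t^2,\qquad X=\sqrt h\,Z+\sum_{B\ \mathrm{clean}}T_B.$$
Then $s_n\asymp\sqrt n$, and $|\hat s-s_n|\le C(K+\log^{2/3}n)$ w.o.p. Moreover, uniformly over the functions $V$ of the data in the broken blocks,
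$$P_{g,\theta}(X>V)=E_{g,\theta}\bar\Phi(V/s_n-\theta s_n)+O(1/h).$$
\end{lemma}

\begin{proof}
There are $N\asymp n/h$ clean blocks, and they cover all but $O(n/h)$ dates. Hence $s_n\asymp\sqrt n$, and both $h\sum_{B\ \mathrm{clean}}v(p_B)^2$ and $E_g\hat s^2$ equal $s_n^2+O(n/h)$. One observation changes $\hat s^2$ by at most 1. So $|\hat s^2-E_g\hat s^2|\le\sqrt n\log^{2/3}n$ w.o.p., which proves the claim on $\hat s$.

Integrate the unused dates out of $\Lambda$. The joint law of the blocks then has density $\prod(1+\theta^2v_tz_{t-1}z_{t+1})$ with respect to the product of their marginal laws, where $t$ runs over the separating dates. This density is $1+O(1/h)$, so we may treat the blocks as independent. By Lemma \ref{clean}, $X$ then has mean $\theta s_n^2+O(\sqrt n/h)$ and variance $s_n^2(1+O(1/h))$. It remains to show that $X$ is normal up to $O(1/h)$ in Kolmogorov distance.

Let $f$ be the characteristic function of $(X-EX)/\sqrt h$, and let $\omega^2\asymp N$ be its variance. For a small $u_0>0$ and $|u|\le u_0$, Lemma \ref{clean} gives
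$$\log f(u)=-\omega^2u^2/2+O\big(Nh^{-1/2}|u|^3+Nu^4\big),$$
where the error is at most $\omega^2u^2/4$. Therefore
$$\int_{|u|\le u_0}\frac{|f(u)-e^{-\omega^2u^2/2}|}{|u|}\,du=O\big((Nh)^{-1/2}+N^{-1}\big)=O(n^{-1/2}).$$
For $u_0\le|u|\le\log n$, the same lemma gives $|f(u)|\le(1-c)^N$. For $|u|>\log n$, the term $Z$ gives $|f(u)|\le e^{-u^2/2}$. The integral over the whole line is thus $O(n^{-1/2})$. By Fourier inversion, it bounds the Kolmogorov distance.
\end{proof}

A broken block is cut by $j\ge1$ breaks into $j+1$ \emph{segments}. A segment is \emph{short} if its length is below $h/\log h$, and \emph{long} otherwise. Let $j'\in\{0,1,2\}$ be the number of short segments among the first and the last. The block is \emph{severe} if $|I|(p_I-p)^2>\log^{3/2}h$ for some window $I$, and \emph{mild} otherwise.

\begin{lemma}\label{broken}
Consider, under $P_g$, a broken block with $p\in[2\eps,1-2\eps]$. If it is severe, then $T\le0$ w.o.p. If it is mild, then it is w.o.p.\ not flagged, $E\widetilde D^2\le Cj^2h$, and
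\begin{equation}\label{budget}
E\widetilde D-\tfrac12EF\le\big(\lfloor j/2\rfloor\kappa(p)+4\eps j\big)\log h+10j'\log^{3/2}h.
\end{equation}
\end{lemma}

\begin{proof}
On $\Omega$, a severe block has a window with $Y(I)\ge3\log h$, by (\ref{taylor}). Then $F=h^{1-\delta}\ge\widetilde D$, so that $T\le0$. In a mild block, all the $Y(I)$ are $O(\log^{3/2}h)$ on $\Omega$, so there is no flag. From now on the block is mild, and $\kappa=\kappa(p)$.

\emph{Step 1: the mean of $\widetilde D$.} For a segment $G$, let $q_G$ be the point of $[\min_Gp_t,\max_Gp_t]$ nearest to $p$, and put $e_G=|G|(q_G-p)^2$. The Lipschitz condition gives $\sum_{t\in G}d_t^2\le e_G+C$. Every window $I\subset G$ satisfies $|p_I-p|\ge|q_G-p|$, and one of them has length at least $|G|/10$. Hence
\begin{equation}\label{energy}
e_G\le10\log^{3/2}h.
\end{equation}
We have $|ED|=|D(d)|\le\sum_td_t^2+1$, and $\Var D\le h$ by the Efron--Stein inequality. Thus $ED^2\le Cj^2h$. Lemma \ref{pen} then gives $E|\widehat F|\le Cj$ and $E\widetilde D^2\le Cj^2h$. By the bounded differences inequality, $|D-ED|\le h^{2/3}$ w.o.p. On that event, $\widetilde D\le D-ED+|ED|+|\widehat F|$, since clipping is monotone and 1-Lipschitz. Therefore
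$$E\widetilde D\le\sum_Ge_G+Cj.$$

Group the $j-1$ interior segments in consecutive pairs, the last group possibly being a singleton. There are $\lfloor j/2\rfloor$ groups. Call a group \emph{heavy} if the sum of $e_G$ over its short segments exceeds $(1+\eps)(\kappa+\eps)\log h$. Call a long segment heavy if $e_G>\eps\log h$. Let $m_1$ and $m_2$ be the numbers of heavy long segments and of heavy groups. Since $(1+\eps)(\kappa+\eps)\le\kappa+2\eps$, the last display and (\ref{energy}) give
\begin{equation}\label{meanD}
E\widetilde D\le\big(\lfloor j/2\rfloor\kappa+4\eps j\big)\log h+(10j'+10m_1+20m_2)\log^{3/2}h.
\end{equation}
We shall prove that
\begin{equation}\label{meanF}
EF\ge m_1h^\delta\qquad\text{and}\qquad EF\ge\tfrac13\min(h^{1-\delta},m_2h^\delta).
\end{equation}
This implies (\ref{budget}). Indeed, if $m_2h^\delta\ge h^{1-\delta}$, then $EF/2>h^{2/3}\ge E\widetilde D$. Otherwise, $EF/2$ exceeds the terms in $m_1$ and $m_2$ of (\ref{meanD}).

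\emph{Step 2: a heavy long segment.} Let $G$ be such a segment, and take a window length $\ell\in[|G|/10,|G|/8]$. At least $h/(2\log h)$ windows of this length lie in $G$, and each has $\ell(p_I-p)^2\ge\eps\log h/10$. By Chebyshev's inequality and (\ref{taylor}), each satisfies $Y(I)/2\ge\eps\log h/12$ with probability at least $1/2$. Their total contribution to $F_2$ is at most $h$. So $EF\ge h^{\eps/12-\delta}/(4\log h)$. As $m_1\le\log h$, the first part of (\ref{meanF}) follows.

\emph{Step 3: one heavy group.} In each of its short segments $G_i$, choose a window $I_i$ of length $\ell_i\ge|G_i|/(1+\eps)$. If there are two, let them meet at the common boundary. These windows form a patch $W$. With $q_i=q_{G_i}$,
$$\mathcal E:=\sum_i\ell_i(q_i-p)^2\ge(\kappa+\eps)\log h.$$
Let $r_i^\circ$ be given by Lemma \ref{klem} for $(p,q_i)$. Put $u=(1-\eps)\kappa\log h/\mathcal E\in(0,1)$ and $r_i=q_i+u(r_i^\circ-q_i)$. By convexity,
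$$H:=\sum_i\ell_i\kl(r_i,q_i)\le u\mathcal E/\kappa=(1-\eps)\log h.$$
The map $r\mapsto\kl(r,p)-2\kl(r,q_i)$ is concave, and is at least $2(q_i-p)^2$ at $r=q_i$. Hence
\begin{equation}\label{gap}
\sum_i\ell_i\kl(r_i,p)-2H\ge u\mathcal E/\kappa+2(1-u)\mathcal E\ge(1+\eps)\log h.
\end{equation}
Consider the event
$$\mathcal A=\big\{\sqrt{\ell_i}\,|\bar x_{I_i}-r_i|\le\log^{1/6}h\ \text{for each }i\big\},$$
which depends only on the data in $W$. Let $P'$ be the product law obtained by replacing each $p_t$, $t\in I_i$, by whichever of $p_t$ and $r_i$ is farther from $p$. When $p_t$ is changed, it lies between $q_i$ and $r_i$. So the Kullback--Leibler divergence of $P'$ from $P_g$ is at most $H$. The new probabilities are within $Lh/n$ of $r_i$, so $P'(\mathcal A)=1-o(1)$ by Chebyshev's inequality. The data processing inequality gives $P'(\mathcal A)\log(1/P_g(\mathcal A))\le H+\log2$. Thus
\begin{equation}\label{probA}
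P_g(\mathcal A)\ge e^{-H}h^{-o(1)}.
\end{equation}

We claim that, on $\mathcal A\cap\Omega$,
$$Y(I_i)\ge(1-o(1))\,\ell_i\kl(r_i,p)-o(\log h).$$
If $\ell_i<\sqrt{\log h}$, this is clear, because $\kl(r_i,p)$ is bounded. Otherwise $\bar x_{I_i}-r_i$ and $\bar x-p$ are $o(1)$. By uniform continuity, the integrals in (\ref{taylor}) at $(\bar x_{I_i},\bar x)$ and at $(r_i,p)$ then have ratio $1+o(1)$. Moreover, $\ell_i\le h/\log h$ gives
$$\sqrt{\ell_i}\,|\bar x_{I_i}-\bar x|\ge\sqrt{\ell_i}\,|r_i-p|-2\log^{1/6}h,$$
and the claim follows. All these $o(\cdot)$ terms are uniform. By (\ref{gap}), we obtain $Y(W)\ge2H+(1+\eps/2)\log h$ on $\mathcal A\cap\Omega$. Put $\bar w=e^Hh^{\eps/4}\le h$. In view of (\ref{probA}), we have shown that
$$w(W)\ge\bar w\ \text{ on }\mathcal A\cap\Omega,\qquad\text{and}\qquad \bar wP_g(\mathcal A)\ge h^{\eps/5}.$$

\emph{Step 4: all the heavy groups.} Their patches are disjoint, so the corresponding events $\mathcal A_1,\dots,\mathcal A_{m_2}$ are independent. On $\Omega$,
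$$\min(h,F_1)\ge\min\Big(h,\sum_l\bar w_l\one_{\mathcal A_l}\Big)\ge h\Big\{1-\prod_l\big(1-\bar w_l\one_{\mathcal A_l}/h\big)\Big\}.$$
The right side has mean at least $h\{1-\exp(-m_2h^{\eps/5-1})\}\ge\frac12\min(h,m_2h^{\eps/5})$. Since $\Omega$ holds w.o.p.\ and $2\delta<\eps/5$, the second part of (\ref{meanF}) follows.
\end{proof}

\begin{proof}[Proof of Proposition \ref{upper}]
(a) Let $g\in\mathcal G_K$, and condition on $U$. If some block has $p\notin[2\eps,1-2\eps]$, the test accepts w.o.p. Otherwise, let $\mathcal M$ be the set of mild broken blocks, and put
$$V=\sum_{\mathcal M}(\widetilde D_B-F_B),\qquad t_n=\Big(\sum_{\mathcal M}\lfloor j_B/2\rfloor\kappa(p_B)+\tfrac92\eps K\Big)\log h.$$
By Lemmas \ref{clean} and \ref{broken}, w.o.p.\ only severe blocks are flagged, and all the severe blocks have $T_B\le0$. Each severe block uses at least one break. So, w.o.p., $\sum_{\mathcal M}j_B\le K-\hat k$, whence $\sum_{\mathcal M}\lfloor j_B/2\rfloor\le\hat J$. Also, w.o.p., $\hat\kappa\ge\kappa(p_B)-o(1)$ for all $B\in\mathcal M$, and $\hat s-s_n=o(K\log h)$. Outside a negligible event, (\ref{reject}) thus implies $X>\zeta s_n+t_n-V$. By Lemma \ref{normal} and Taylor's formula, the rejection probability is at most
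$$\alpha+\frac{\phi(\zeta)}{s_n}(EV-t_n)+\frac{C(EV^2+t_n^2)}n+O(1/h).$$
We have $t_n^2/n=O(1/h)$ and $0\le\sum_{\mathcal M}F_B\le Kh^{1-\delta}\le\sqrt n\,h^{-\delta}$. Lemma \ref{broken} and Minkowski's inequality give
$$\frac{EV^2}n\le\frac{CK^2h}n+\frac{2h^{-\delta}}{\sqrt n}\sum_{\mathcal M}EF_B.$$
The first term is $O(1/h)$. The second is absorbed by half of the negative term $-\phi(\zeta)s_n^{-1}\sum_{\mathcal M}EF_B$ that comes from $EV$. The other half is used in (\ref{budget}). Hence, for every value of $U$, the rejection probability is at most
$$\alpha-\frac{cK\log h}{\sqrt n}+\frac{C\log^{3/2}h}{\sqrt n}\sum_{B\ \mathrm{broken}}j_B'+O(1/h).$$
A given break falls within $h/\log h$ of the end of a block with probability $O(1/\log h)$. The average of $\sum j_B'$ over $U$ is therefore $O(K/\log h)$. After averaging, the negative term dominates the last two, uniformly in $g$. This proves (a).

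(b) We use the partition of Assumption \ref{regular}. All the block means lie in $[3\eps,1-3\eps]$ w.o.p. Call $U$ good if each of the $k$ breaks lies inside a block, at distance at least $\log^3h$ from both ends. This fails with probability $O(\log^3h/h)$.

For a good $U$, there are exactly $k$ broken blocks. On the shorter segment of such a block, $p_t-p$ has a constant sign and is bounded away from zero. So $Y(I)\ge c\log^3h$ on $\Omega$ for some window $I$, and the block is flagged. Thus, w.o.p., the broken blocks contribute zero, $\hat J=J$, and $\hat\kappa\le\kappa_g+o(1)$. By Lemma \ref{normal}, the conditional power is at least
\begin{equation}\label{power}
\bar\Phi\Big(\zeta-\theta s_n+\frac{(J\kappa_g+5\eps K+o(K))\log h}{s_n}\Big)-O(1/h).
\end{equation}
For the other values of $U$, the broken blocks contribute at least $-2kh^{1-\delta}$, and the right side of (\ref{reject}) is $\zeta s_n+O(K\log h)$ w.o.p. The conditional power is then at least (\ref{power}) minus $O(h^{-\delta})$. These values of $U$ cost $O(h^{-1-\delta}\log^3h)=o(1/h)$ in total.

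Since $s_n=\sigma\sqrt n+O(n^{-1/2})$, comparing (\ref{power}) with (\ref{oracle}) gives
$$\beta_n^*-E_{g,\theta}\psi_{n,\eps}\le\Delta_n+\frac{(5\eps\,\phi(\zeta-\tau\sigma)+o(1))K\log h}{\sigma\sqrt n}.$$
Now (b) follows from $\phi\le2/5$ and $\log h\le\frac12\log n$.

(c) For an integer $i>10$, let $\mathcal C_i$ be the set of pairs $(g,\tau)$ such that $1/i\le\tau\le i$ and $g$ satisfies Assumption \ref{regular} with $4/i\le g\le1-4/i$, all its jump sizes and cell lengths being at least $1/i$. For $\eps=1/i$, the estimates used in (\ref{oracle}) and in (b) are uniform over $\mathcal C_i$. So there are increasing integers $n_i$ such that, for $n\ge n_i$, the test $\psi_{n,1/i}$ has size at most $\alpha$ and satisfies the inequality in (b) on $\mathcal C_i$. Put $\eps_n=1/i$ for $n_i\le n<n_{i+1}$. Every admissible pair $(g,\tau)$ belongs to $\mathcal C_i$ for all large $i$, so the loss is at most $\Delta_n+o(K\log n/\sqrt n)$. Proposition \ref{lower} gives the reverse inequality.
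\end{proof}

\end{document}
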